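# Noise-Induced Curvature: Limit Theory for ReLU-Based Maximum Score and Cyclic Monotonicity Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the limit distribution of estimators that minimize the violation of multi-index sign restrictions by a nonparametric first stage. They include the ReLU-based maximum score (RMS) estimator of Chen, Gao and Wen (2025) and the panel multinomial choice estimator of Shi, Shum and Song (2018), whose convergence rate was left open. With $J\ge2$ indexes the population criterion has zero Hessian, so the usual linearization fails, and so does the rate previously stated for RMS. We show that first-stage noise supplies the missing curvature. The estimators are asymptotically normal, with an explicit variance that can be consistently estimated. For $J\ge3$, a noisy first stage locates the parameter more precisely than the true regression function does. We also show that noise can have the opposite effect when RMS is trained as a network layer. It repels the estimator from the truth, and sample splitting does not repair this.

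## 1 Introduction

Maximum score estimation (Manski, 1975, 1985) rests on one fact: in a binary choice model with median-zero errors, a centered choice probability has the same sign as a linear index. Models with several indexes often retain a weaker form of this property. Let $W_i=(W_{i1},\dots,W_{iJ})$ be a $d\times J$ block of the covariates $X_i\in\mathbb R^D$, and let $h_0(x)=\mathbb E[Y_i\mid X_i=x]$. The multi-index single-crossing (MISC) condition of Gao and Li (2024) states that
$$
w'\theta_0>0\ \Rightarrow\ h_0(x)\ge0,\qquad w'\theta_0<0\ \Rightarrow\ h_0(x)\le0,
$$
where $w$ is the matrix block of $x$ and vector inequalities are componentwise.

Given a first-stage estimator $\hat h$, one estimates $\theta_0$ by minimizing the average violation:
$$
\hat\theta\in\arg\min_{\theta\in\mathbb S^{d-1}}\hat Q(\theta),\qquad \hat Q(\theta):=\frac1n\sum_{i=1}^n\omega(X_i)\,\rho\big(\hat h(X_i),W_i'\theta\big).\tag{1}
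$$
The weight $\omega$ trims the boundary of the support. The RMS criterion of Chen, Gao and Wen (2025, hereafter CGW) is the average of $|\hat h|-\rho_R$, so their estimator has the form (1) with
$$
\rho_R(h,u):=\min\Big\{[h]_+,\min_j[-u_j]_+\Big\}+\min\Big\{[-h]_+,\min_j[u_j]_+\Big\}.
$$
The two-period estimator of Shi, Shum and Song (2018, hereafter SSS) has the same form, with vector-valued $h$ and $\rho_C(h,u):=[-h'u]_+$.

SSS prove consistency and leave the convergence rate as an open problem (Section 4 of their arXiv version). CGW state that RMS is asymptotically normal at essentially the rate $n^{-s/(2s+1)}$ for every $J$, where $s$ is the smoothness of $h_0$ (their Theorem 4). Their argument needs the population Hessian to have rank $d-1$ (their Lemma 5). We show that this Hessian is zero when $J\ge2$ and each index has a nonzero effect on $h_0$, as in their own two-index simulation design. The restrictions then bind only on
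$$
\mathcal M:=\{x:w'\theta_0=0\},
$$
where all $J$ indexes vanish together.

Our main result is that the estimators are nonetheless asymptotically normal, for a different reason. An error $v$ in $\hat h$ near a point of $\mathcal M$ produces a total RMS violation proportional to $|v|^{J+1}$, and moving $\theta$ shifts $v$. For $J\ge2$ this function is flat at zero, but its average over Gaussian noise is strictly curved. With bandwidth $b_n$ and first-stage noise level $\sigma_n:=(nb_n^D)^{-1/2}$, the resulting variance has exact order
$$
\delta_n^2:=\frac1{nb_n^J}+\frac1{n\sigma_n^{J-2}}.\tag{2}
$$
For $J\ge3$, the second term grows as the first stage becomes more precise.

CGW also embed RMS in a neural network as an output layer. They ask whether joint least-squares training is asymptotically equivalent to the two-step estimator, and they suggest sample splitting as another route to inference (their Section 4.3). We prove that equivalence fails for piecewise polynomial base functions. We also prove that sample splitting can bound the error of the index estimator from below by the error of the network itself, whatever the architecture.

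The closest earlier work on the role of the first stage is Gao and Xu (2022). For the single-index indicator criterion, they find transitions between the asymptotics of Horowitz (1992) and limits of the Kim and Pollard (1990) type, and they give rate results for multi-index models. In their distribution theory, as in Chen, Linton and Van Keilegom (2003), local identification comes from the population criterion. Chen and Gao (2026) show that codimension governs the rate for submanifold integrals, which anticipates the first term of (2). Armstrong (2018) shows that the flatness of integrated violation criteria reduces the power of tests. Cattaneo, Crump and Jansson (2014) obtain a different failure of asymptotic linearity, caused by a quadratic term.

Our use of Poissonization follows Giné, Mason and Zaitsev (2003) and Lee, Song and Whang (2013). Rescaling a thin neighborhood of a surface follows Mason and Polonik (2009), and our first variance component has the form found by Breuer and Major (1983). To our knowledge, the limit laws below and the results on joint training are new.

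Section 2 treats RMS. Section 3 gives the general theorem, the application to SSS, and confidence intervals. Section 4 studies the network layer, and Section 5 concludes. Proofs are in the appendix.

## 2 Special Case: The RMS Estimator

### 2.1 Setup and Main Results

Let $d\ge2$, $D\ge dJ$ and $|\theta_0|=1$. Each $x$ can be written uniquely as $z\oplus u$, with $z\in\mathcal M$ and $u=w'\theta_0$. Here $z\oplus u$ adds $u_j\theta_0$ to the $j$th column of the matrix block of $z$. Integrals over $\mathcal M$ use $(D-J)$-dimensional Hausdorff measure, so $dx=dz\,du$.

Fix a closed cube $\mathcal X$. Conditions on $x$ are imposed on an open neighborhood of $\mathcal X$. Let $\mathcal X^+$ be a closed cube in that neighborhood with $\mathcal X$ in its interior.

**Assumption 1.**

(a) The pairs $(Y_i,X_i)$ are i.i.d., and $Y_i$ is bounded.

(b) $X_i$ has a positive density $p$. Both $p$ and $h_0$ have $s\ge2$ continuous derivatives. The variance $\Sigma(x):=\operatorname{Var}(Y_i\mid X_i=x)$ is Lipschitz and positive definite.

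(c) The weight $\omega\ge0$ is Lipschitz, vanishes outside $\mathcal X$, and is positive at a point $x^*$ whose matrix block is zero.

**Assumption 2 (MISC with nonzero slopes).** $Y_i$ is scalar. Off $\mathcal M$, we have $h_0(x)>0$ if $w'\theta_0\ge0$ and $h_0(x)<0$ if $w'\theta_0\le0$. On $\mathcal M$, every entry of $a(z):=\nabla_uh_0(z\oplus u)|_{u=0}$ is positive.

In the two-index design of CGW, $h_0=F(u_1)F(u_2)-1/4$ with $F$ logistic. Assumption 2 holds there with $a=(1/8,1/8)'$.

Let $Q$ be the population version of (1), with $h_0$ in place of $\hat h$.

**Proposition 1.** *Under Assumptions 1 and 2, $Q(\theta)\asymp|\theta-\theta_0|^{J+1}$ for $\rho=\rho_R$.*

The upper bound also holds without trimming in that design. Hence the nondegenerate quadratic expansion in Lemma 5 of CGW fails.

**Assumption 3 (First stage).** $\hat h$ is the Nadaraya–Watson estimator computed from the same sample. Its kernel $K$ is Lipschitz, has compact support, integrates to one, and has zero moments of degrees $1,\dots,s-1$. Also $n\sigma_n^J\to\infty$, and
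$$
b_n\asymp n^{-\beta},\qquad \frac1{2s+D}<\beta<\frac1{D+2}.\tag{3}
$$

The range in (3) says that $b_n^s\ll\sigma_n\ll b_n$.

Put $R(t):=\int K(y)K(y+t)\,dy$, and define on $\mathcal M$
$$
\alpha:=1+\sum_ja_j,\qquad \lambda:=\frac1{J!\,\alpha\prod_ja_j},\qquad \varsigma^2:=\frac{R(0)\Sigma}{p}.
$$
Let $\zeta(t)$ be a stationary standard Gaussian field with correlation $R(t)/R(0)$. Write $v^{\langle m\rangle}:=\operatorname{sgn}(v)|v|^m$, and let
$$
\mu_m:=\mathbb E|\zeta(0)|^m,\qquad k_J:=\int_{\mathcal M}\mathbb E\big[\zeta(0)^{\langle J\rangle}\zeta(t)^{\langle J\rangle}\big]dt.
$$
Finally, set
$$
\begin{aligned}
V&:=J\mu_{J-1}\int_{\mathcal M}\omega p\lambda\varsigma^{J-1}\,waa'w'\,dz,\\
\Omega_1&:=k_J\int_{\mathcal M}\omega^2p^2\lambda^2\varsigma^{2J}\,waa'w'\,dz,\\
\Omega_2&:=\mu_J\int_{\mathcal M}\omega^2p\lambda\varsigma^J\,w\operatorname{diag}(a)w'\,dz.
\end{aligned}\tag{4}
$$
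Matrix inverses are Moore–Penrose inverses, and $\Pi:=I_d-\theta_0\theta_0'$.

**Theorem 1 (Rate and asymptotic normality).** *Let $\rho=\rho_R$, and let Assumptions 1–3 hold. Then $V$, $\Omega_1$ and $\Omega_2$ are positive definite on $\theta_0^\perp$, and:*

*(a) For some constant $C$, $\ |\hat\theta-\theta_0|=O_p\big(\delta_n+(b_n^s+\sigma_n^2)\log^Cn\big)$.*

*(b) If $b_n^s+\sigma_n^2=o(\delta_n)$, then*
$$
\Xi_n^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\Pi),\qquad
\Xi_n:=V^-\Big(\frac{\Omega_1}{nb_n^J}+\frac{\Omega_2}{n\sigma_n^{J-2}}\Big)V^-.
$$

**Remark 1 (One or two indexes).** For $J=1$, $V$ and $\Omega_1$ are trimmed versions of the binary choice matrices of CGW. For $J=2$, the exact rate in (b) is $(nb_n^2)^{-1/2}$. It can be brought arbitrarily close to $n^{-s/(2s+2)}$ when $s>D-2$. At the bandwidth $n^{-1/(2s+1)}$, with $s\ge D-1$, it is $n^{-(2s-1)/(4s+2)}$. Both are slower than $n^{-s/(2s+1)}$.

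**Remark 2 (Noise can help).** Let $J\ge3$. If $h_0$ replaces $\hat h$, the sample criterion vanishes on a ball around $\theta_0$ whose radius is of order $n^{-1/J}$ in probability. This follows from (6) below, because the nearest observation is at that distance from $\mathcal M$. Now take $\sigma_n\asymp n^{-\nu}$ with $1/(J+2)<\nu<1/J$. For $s$ large, part (b) applies and $\delta_n=o(n^{-1/J})$.

**Remark 3 (Resampling).** For $\nu$ near $1/J$ in Remark 2, the second term of (2) dominates. Keeping a random half of the sample, at the same bandwidth, then multiplies the asymptotic variance by $2^{2-J/2}$. Consistency of the bootstrap with independent equiprobable weights in $\{0,2\}$ would require the factor $2$, so that bootstrap fails. For $J\ge5$, discarding half the data improves the estimator.

### 2.2 Outline of the Asymptotic Theory

Only observations within about $\sigma_n$ of $\mathcal M$ matter. There are about $N:=n\sigma_n^J$ of them, and they occupy about $B:=b_n^{-(D-J)}$ kernel windows. Put $\theta\approx\theta_0+\sigma_n\tau$ and divide the criterion by $\sigma_n^{J+1}$. Its increment from $\tau=0$ then has three parts.

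The first is the mean. It is approximately the increment of
$$
\frac1{J+1}\int_{\mathcal M}\omega p\lambda\,\mathbb E\big|\varsigma\zeta(0)-a'w'\tau\big|^{J+1}dz.
$$
This function is even and has Hessian $V$ at zero. Its evenness is why the noise causes no bias of order $\sigma_n$.

The second part is linear in $\tau$, with variance $\Omega_1/B+\Omega_2/N$. The first component comes from the nonlinear transformation $\zeta^{\langle J\rangle}$ of the first-stage error. The second comes from having only $N$ observations at which to evaluate that error.

The third part is a centered remainder. It is negligible because few observations lie near a kink of the loss.

## 3 General Framework: Homogeneous Violation Criteria

### 3.1 Setup and Examples

Now let $Y_i\in\mathbb R^k$. Write $\operatorname{osc}_\epsilon\psi(y):=\sup_{|y_1-y|<\epsilon}|\psi(y_1)-\psi(y)|$.

**Assumption 4 (Loss).** The function $\rho:\mathbb R^k\times\mathbb R^J\to[0,\infty)$ is locally Lipschitz. For some $q\ge1$, it satisfies $\rho(th,tu)=|t|^q\rho(h,u)$ for all real $t$. There is a locally bounded Borel function $\psi$ with $\psi(h,\cdot)=\nabla_u\rho(h,\cdot)$ almost everywhere, for each $h$. This function is odd, is positively homogeneous of degree $q-1$, vanishes where $\rho$ does, and satisfies
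$$
\int_{|(h,u)|\le1}\operatorname{osc}_\epsilon\psi(h,u)\,dh\,du\le C\epsilon,\qquad 0<\epsilon\le1.\tag{5}
$$

Let $A(z)$ be the $k\times J$ Jacobian of $u\mapsto h_0(z\oplus u)$ at zero, and define
$$
\Lambda_z(v):=\int_{\mathbb R^J}\rho\big(A(z)u+v,u\big)\,du.
$$

**Assumption 5 (Sign restriction).**

(a) $h_0=0$ on $\mathcal M$. There is $c_0>0$ such that, for all $x\in\mathcal X^+$,
$$
|h-h_0(x)|+|u-w'\theta_0|\le c_0|w'\theta_0|\quad\Longrightarrow\quad\rho(h,u)=0.\tag{6}
$$

(b) Each $\Lambda_z$ is convex and is positive away from the origin.

(c) $\rho(A(x^*)u^*,-u^*)>0$ for some unit vector $u^*$.

**Example 1 (RMS).** Take $\rho=\rho_R$ under Assumption 2. Here $q=1$ and $A=a'$.

**Example 2 (Panel multinomial choice).** Consumers with fixed effects choose among $J$ products and an outside option in two periods. Let $Y_i\in\mathbb R^J$ be the change in the choice indicators and $W_i$ the change in product characteristics. Let $X_i$ also contain the first-period characteristics. SSS derive $h_0(x)'w'\theta_0\ge0$ and use $\rho=\rho_C$, for which $q=2$. Suppose that this inequality is strict off $\mathcal M$ and that $\bar A:=(A+A')/2$ is positive definite. Logit shocks give an example, since $A$ is then an average of positive definite Hessians of the social surplus function.

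**Lemma 1.** *Under Assumption 1, both examples satisfy Assumptions 4 and 5. Their functions $\Lambda_z(v)$ are, respectively,*
$$
\frac{\lambda|v|^{J+1}}{J+1}\qquad\text{and}\qquad
\frac{2\operatorname{vol}\{|u|\le1\}}{(J+2)\sqrt{\det\bar A}}\Big(\frac{v'\bar A^{-1}v}{4}\Big)^{(J+2)/2}.
$$

### 3.2 Asymptotic Theory and Inference

Let $\xi_z(t)$ be a centered stationary Gaussian field with covariance $R(t)\Sigma(z)/p(z)$. Put
$$
H_z:=\nabla_v^2\,\mathbb E\Lambda_z(\xi_z(0)+v)\big|_{v=0},\qquad g_z(v):=w\int\psi(Au+v,u)\,du,
$$
and define
$$
\begin{aligned}
V&:=\int_{\mathcal M}\omega p\,wA'H_zAw'\,dz,\\
\Omega_1&:=\int_{\mathcal M}\omega^2p^2\int_{\mathcal M}\mathbb E\big[g_z(\xi_z(0))g_z(\xi_z(t))'\big]dt\,dz,\\
\Omega_2&:=\int_{\mathcal M}\omega^2p\,w\Big(\int\mathbb E\big[(\psi\psi')(Au+\xi_z(0),u)\big]du\Big)w'\,dz.
\end{aligned}\tag{7}
$$

**Theorem 2 (General limit theorem).** *Under Assumptions 1 and 3–5, all conclusions of Theorem 1 hold for the estimator (1), with the matrices (7). They remain valid if $\hat Q$ is multiplied by a fixed positive Lipschitz function of $\theta$.*

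The last sentence covers the normalization $\max_j|\theta_j|=1$ used by SSS. Theorem 2 therefore gives the exact rate and limit law of their two-period estimator, with continuous covariates, trimming and a kernel first stage.

To estimate $\Xi_n$, replace $\theta_0$ by $\hat\theta$, including in $\mathcal M$ and $\oplus$. Replace $p$ and $\Sigma$ by uniformly consistent estimators. Replace the $j$th column of $A(z)$ by $\{\hat h(z\oplus b_n\mathbf e_j)-\hat h(z)\}/b_n$, where $\mathbf e_j$ is the $j$th coordinate vector. Call the result $\hat\Xi_n$.

**Corollary 1 (Confidence intervals).** *Under the conditions of Theorem 2, suppose that $b_n^s+\sigma_n^2=o(\delta_n)$. For every vector $y$ that is not a multiple of $\theta_0$,*
$$
y'(\hat\theta-\theta_0)\big/(y'\hat\Xi_ny)^{1/2}\xrightarrow{d}\mathcal N(0,1).
$$

## 4 Joint Estimation through the RMS Layer

### 4.1 Joint Training

Return to scalar outcomes. The layer of CGW maps a base output $f$ and an index vector $u$ to
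$$
\mathcal R(f,u):=\Big[f-\min_j[-u_j]_+\Big]_+-\Big[-f-\min_j[u_j]_+\Big]_+=f-S(f,u),
$$
where $S(f,u):=\operatorname{sgn}(f)\rho_R(f,u)$. The map $f\mapsto\mathcal R(f,u)$ is onto. An unrestricted base function therefore fits equally well at every $\theta$, and some restriction is necessary.

Partition $\mathcal X$ into a regular grid of cubes of side $b_n$. Let $\mathcal F_n$ consist of the functions that, on each cell, are polynomials of degree below $s$ in each coordinate. The joint estimator $\tilde\theta$ minimizes
$$
L_n(\theta):=\min_{f\in\mathcal F_n}\sum_{i:X_i\in\mathcal X}\big\{Y_i-\mathcal R(f(X_i),W_i'\theta)\big\}^2.
$$

**Theorem 3 (Failure of equivalence).** *Let Assumptions 1 and 2 and condition (3) hold. Put $r_n:=\max\{\sigma_n,n^{-1/(J+2)}\}$.*

*(a) If $n\sigma_n^{J+2}\to0$, then $\lim_{t\downarrow0}\limsup_n\mathbb P(|\tilde\theta-\theta_0|\le tr_n)=0$.*

*(b) If $n\sigma_n^{J+2}\to\infty$ and $J\alpha>2$ on $\mathcal M\cap\mathcal X$, then $\mathbb P(|\tilde\theta-\theta_0|\le tr_n)\to0$ for some $t>0$.*

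*(c) In both cases, two-step RMS based on least squares over the same class $\mathcal F_n$ has error $o_p(r_n)$.*

The condition $J\alpha>2$ is automatic for $J\ge2$. The joint estimator then cannot converge faster than the pointwise standard error $\sigma_n$ of a $D$-dimensional regression.

The proof of (b) shows why. Shrinkage by the layer costs fit, while refitting the base function recovers fit from noise where the layer outputs zero. The net curvature at $\theta_0$ is a weighted integral of $2/\alpha-J$. When this factor is negative, the truth is a local maximum of the limiting loss.

### 4.2 Sample Splitting

Now let $f_n$ be any function trained on an independent sample, for example a deep network. We condition on that sample. Let $\check\theta$ minimize
$$
\sum_i\omega(X_i)\{Y_i-\mathcal R(f_n(X_i),W_i'\theta)\}^2.
$$
Write $e_n:=f_n-h_0$, and let $\varrho_n$ be the norm of $e_n$ in $L^{J+2}(\mathcal M\cap\mathcal X^+)$.

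**Theorem 4 (Arbitrary networks).** *Let Assumptions 1 and 2 hold, with any $J\ge1$. Suppose that the supremum norm and the Lipschitz constant of $e_n$ on $\mathcal X^+$ tend to zero, that $n\varrho_n^{J+2}\to\infty$, and that*
$$
\liminf_n\ \varrho_n^{-J}\int_{\mathcal M}\omega|wa|^2|e_n|^Jdz>0.\tag{8}
$$
*Then $\mathbb P(|\check\theta-\theta_0|\le t\varrho_n)\to0$ for some $t>0$.*

CGW likewise assume uniform consistency of the first stage and its gradient. Condition (8) excludes errors that concentrate on a vanishing or unweighted part of $\mathcal M$. Since $\varrho_n$ measures absolute errors, cancellation between positive and negative errors cannot improve the rate. Such cancellation is the source of the two-step estimator's speed.

## 5 Conclusion

For multi-index sign restrictions, the curvature that determines precision comes from first-stage noise. It is positive for two-step violation criteria, which gives a normal limit and feasible inference for RMS and for the cyclic monotonicity estimator. It can be negative for least-squares training of the RMS layer, which rules out a general equivalence between the two procedures.

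Our normal limit requires substantial smoothness and excludes discontinuous losses such as that of Gao and Li (2024). Theorem 3 concerns piecewise polynomial bases rather than deep networks trained in sample. It leaves open the boundary case $n\sigma_n^{J+2}\asymp1$, and the single-index case with $n\sigma_n^3\to\infty$ when $a\le1$ somewhere on $\mathcal M$.

## Appendix A: Main Proofs

We usually omit the subscript $n$, and we write $\ell:=\log n$. Positive constants $c,C$ may change between occurrences. The notation $\tilde O(y)$ means a quantity uniformly bounded by $C\ell^Cy$. An event is *negligible* if its probability decays faster than every power of $n$. Under (3), all ratios of tuning sequences that tend to zero do so polynomially, so they absorb powers of $\ell$.

We use the following consequence of symmetrization and chaining (van der Vaart and Wellner, 1996, Sections 2.2–2.3). Let $F_j$ be independent random functions on a ball of radius $r$ about zero, in fixed dimension. If $F_j(0)=0$ and $F_j$ has Lipschitz constant $L_j$, then
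$$
\mathbb E\sup\Big|\sum_j(F_j-\mathbb EF_j)\Big|\le Cr\Big(\sum_j\mathbb EL_j^2\Big)^{1/2}.\tag{9}
$$

Rescaling (6) at a point $z\in\mathcal M$ shows that $\rho(Au+v,u+y)=0$ when $|v|+|y|<c_0|u|$. Thus $\Lambda_z$ is finite. It is even and homogeneous of degree $J+q$, and
$$
\int\rho(Au+v,u+y)\,du=\Lambda_z(v-Ay),\qquad \int\psi(Au+v,u)\,du=-A'\nabla\Lambda_z(v).\tag{10}
$$
The first identity is a change of variables. The second follows by differentiation for almost every $v$, since (5) makes $\psi$ continuous almost everywhere.

### A.1 Proof of Lemma 1

For $\rho_R$, let $j$ be the first minimizer of $|u_j|$. Take $\psi=\operatorname{sgn}(u_j)\mathbf e_j$ when $0<\rho_R<|h|$, and $\psi=0$ otherwise. This function is bounded and is locally constant off finitely many hyperplanes, so (5) holds.

For $\rho_C$, take $\psi=-h1\{h'u<0\}$. On the unit ball its oscillation is at most $\epsilon+|h|1\{|h'u|\le3\epsilon\}$. Integrating first over $u$ gives (5). The rest of Assumption 4 is immediate in both cases.

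In both examples, the sign restrictions and continuity give $h_0=0$ on $\mathcal M$. Consider the pairs $(h_0(x),w'\theta_0)/|w'\theta_0|$ for $x\in\mathcal X^+\setminus\mathcal M$. Their closure is compact, and it adds only points $(A(z)u,u)$ with $|u|=1$. In Example 1 it avoids the closed set $\{h\ge0,u\le0\}\cup\{h\le0,u\ge0\}$. In Example 2 it lies in $\{h'u>0\}$. In either case it is at positive distance from $\{\rho>0\}$, and homogeneity gives (6). Assumption 5(c) holds with $u^*$ proportional to $(1,\dots,1)'$.

For $v,y>0$, the inequality $\rho_R(a'u+v,u)>y$ means that $t_j:=-u_j-y>0$ for all $j$ and $a't<v-\alpha y$. These inequalities define a simplex. By symmetry in $v$,
$$
\operatorname{vol}\{u:\rho_R(a'u+v,u)>y\}=\alpha\lambda\,[\,|v|-\alpha y\,]_+^J.\tag{11}
$$
Integration over $y$ gives the first formula of the lemma. The second follows by completing the square in $[-u'\bar Au-v'u]_+$. Both functions satisfy Assumption 5(b). ∎

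### A.2 A Preliminary Rate and Proof of Proposition 1

**Lemma 2.** *Under Assumptions 1, 4 and 5, $Q(\theta)\asymp|\theta-\theta_0|^{J+q}$. Suppose also that $\max_{X_i\in\mathcal X}|\hat h(X_i)-h_0(X_i)|\le\bar e$ with probability tending to one, where $\bar e\to0$ and $n\bar e^J/\ell\to\infty$. Then $|\hat\theta-\theta_0|=O_p(\bar e)$.*

*Proof.* Put $r=|\theta-\theta_0|$. By (6), the population loss is supported on $|w'\theta_0|\le Cr$, where it is at most $Cr^q$. Hence $Q(\theta)\le Cr^{J+q}$. In the same way, $\hat Q(\theta_0)=O_p(\bar e^{J+q})$.

For a small fixed $t>0$, define
$$
G_\theta:=\big\{x:|x-x^*|\le5t,\ |w'\theta_0-tru^*|\le t^2r,\ |w'\theta+tru^*|\le t^2r\big\}.
$$
Choose orthonormal vectors $v_1=(\theta_0-\theta)/r$ and $v_2$, with $\theta_0+\theta$ a multiple of $v_2$. Then $G_\theta$ contains every $x$ such that $|w'v_1-2tu^*|\le t^2$, $|w'v_2|\le t^2r/2$, and the remaining coordinates are within distance $t$ of those of $x^*$. Thus $\mathbb P(X_i\in G_\theta)\ge cr^J$.

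If $x\in G_\theta$ and $|h-h_0(x)|\le t^2r$, then $(h,w'\theta)/(tr)$ is within $Ct$ of $(A(x^*)u^*,-u^*)$. Assumption 5(c) gives $\omega(x)\rho(h,w'\theta)\ge cr^q$. This proves the lower bound on $Q$.

The sets $G_\theta$ form a VC class. By the relative deviation inequality (Anthony and Shawe-Taylor, 1993), with probability tending to one every set $G$ in the class has empirical probability at least $\mathbb P(G)-C\{\mathbb P(G)\ell/n\}^{1/2}$. Hence $\hat Q(\theta)\ge cr^{J+q}$ simultaneously for all $r\ge\bar e/t^2$. Comparison with $\hat Q(\theta_0)$ completes the proof. ∎

Lemmas 1 and 2 imply Proposition 1.

### A.3 Proof of Theorems 1 and 2

We prove Theorem 2. Put
$$
N:=n\sigma^J,\qquad B:=b^{-(D-J)},\qquad \gamma^2:=B^{-1}+N^{-1},\qquad \kappa:=\sigma+b^s/\sigma.
$$
Then $\delta=\sigma\gamma$, and both $\gamma$ and $\kappa$ are $O(n^{-c})$.

**Step 1: Positive definiteness.** Fix a nonzero $\tau\perp\theta_0$, and let $y(z):=A(z)w'\tau$. Assumption 5 implies $A(x^*)u^*\ne0$. Replacing the matrix block of $x^*$ by a small multiple of $\tau u^{*\prime}$ gives a point of $\mathcal M$ at which $\omega y\ne0$.

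For $y\ne0$, the number $y'H_zy$ is the integral of a positive Gaussian density against the nonnegative measure $\partial_y^2\Lambda_z$. This measure is nonzero, because $\Lambda_z(ty)=|t|^{J+q}\Lambda_z(y)$ is not affine. Hence $\tau'V\tau>0$.

By (10) and Gaussian integration by parts, the linear projection of $\tau'g_z(\xi_z(t))$ on $\xi_z(t)$ is $-y'H_z\xi_z(t)$. The residual is uncorrelated with the whole field $\xi_z$. Its covariance function has compact support, and so has a nonnegative integral over $\mathcal M$. The linear part contributes a positive amount, because
$$
\int_{\mathcal M}R(t)\,dt=\int\Big(\int_{\mathcal M}K(z\oplus u)\,dz\Big)^2du>0.
$$
Thus $\tau'\Omega_1\tau>0$. Finally, $\tau'\Omega_2\tau=0$ would force $\omega\,\tau'g_z=0$ almost everywhere, which would give $\tau'\Omega_1\tau=0$.

**Step 2: Localization and Poissonization.** Let $e(x):=\{\hat h(x)-h_0(x)\}/\sigma$ when this is defined and has norm at most $\ell$. Put $e(x):=0$ otherwise. By Bernstein's inequality, applied conditionally on each observation, the event that this truncation affects a sample point in $\mathcal X$ is negligible.

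Lemma 2 lets us restrict attention to
$$
\theta(\tau):=(1-\sigma^2|\tau|^2)^{1/2}\theta_0+\sigma\tau,\qquad \tau\perp\theta_0,\quad|\tau|\le\ell^2.
$$
By homogeneity, with probability tending to one $\hat\theta=\theta(\hat\tau)$, where $\hat\tau$ minimizes
$$
\mathbb M(\tau):=\frac1N\sum_i\omega(X_i)\,\rho\Big(\frac{h_0(X_i)}\sigma+e(X_i),\frac{W_i'\theta(\tau)}\sigma\Big).
$$
By (6), only points in the tube $\{x\in\mathcal X:|w'\theta_0|\le\sigma\ell^3\}$ contribute.

The process $\mathbb M$ depends only on observations within $Cb$ of this tube, a set of probability $\pi=O(b^J)$. The total variation distance between the $\operatorname{Bin}(n,\pi)$ and $\operatorname{Poisson}(n\pi)$ laws is at most $\pi$ (Barbour and Hall, 1984). We may therefore take the sample size to be Poisson with mean $n$.

We will use the Mecke formula (Last and Penrose, 2018, Chapter 4). It computes an expected sum over distinct sample points by integrating against the intensity, with those points added to the process.

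**Step 3: Gaussian coupling.** Before truncation, $e(x)=Z(x)/\hat p(x)$, where $\hat p$ is the kernel density estimator and
$$
Z(x):=\sigma\sum_iK\Big(\frac{X_i-x}b\Big)\{Y_i-h_0(x)\}.
$$
This sum has mean $O(b^s/\sigma)$ and terms of size $O(\sigma)$. Outside a negligible event, $\hat p(x)=p(x)+\tilde O(\sigma)$.

Zaitsev (1987, Theorem 1.1), together with Strassen's theorem, gives the following bound in fixed dimension. A sum of independent centered vectors, each bounded by $m$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $t$ with probability at most $Ce^{-ct/m}$. The bound extends to centered compound Poisson sums by binomial approximation.

Fix $x_1,x_2$ and add at most two observations to the sample. Taking $t=\sigma\ell^2$, we obtain a centered Gaussian pair such that, outside a negligible event,
$$
|e(x_j)-\xi_j|=\tilde O(\kappa),\qquad j=1,2.\tag{12}
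$$
Here $\operatorname{Var}(\xi_j)=\Gamma_n(x_j)$, where
$$
\Gamma_n(x):=\frac1{p(x)^2}\int K(t)^2\,\mathbb E\big[(Y-h_0(x))(Y-h_0(x))'\mid X=x+bt\big]\,p(x+bt)\,dt.
$$
The function $\Gamma_n$ is Lipschitz uniformly in $n$ and equals $R(0)\Sigma/p+O(b)$. Also,
$$
\operatorname{Cov}(\xi_1,\xi_2)=R\Big(\frac{x_1-x_2}b\Big)\frac{\Sigma(x_1)}{p(x_1)}+O(b).\tag{13}
$$

For $x=z\oplus\sigma u$ with $|u|\le\ell^3$, Taylor's theorem gives $h_0(x)/\sigma=A(z)u+\tilde O(\sigma)$. Replacing $\Gamma_n(x)$ by $\Gamma_n(z)$ changes the coupled Gaussian vector by $\tilde O(\sigma)$. Hence, outside a negligible event,
$$
h_0(x)/\sigma+e(x)=A(z)u+\xi+\tilde O(\kappa),\qquad \xi\sim\mathcal N(0,\Gamma_n(z)).\tag{14}
$$
The density of $\xi$ is bounded. By (5) and homogeneity, uniformly in $z$ and $|\tau|\le\ell^2$,
$$
\int_{|u|\le\ell^3}\mathbb E\big[\operatorname{osc}_\epsilon\psi(Au+\xi,u+w'\tau)\,1\{|\xi|\le\ell\}\big]du=\tilde O(\epsilon),\qquad 0<\epsilon\le\ell^3.\tag{15}
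$$

**Step 4: The mean.** Define
$$
\Psi_n(\tau):=\int_{\mathcal M}\omega p\int\mathbb E\rho(Au+\xi,u+w'\tau)\,du\,dz=\int_{\mathcal M}\omega p\,\mathbb E\Lambda_z(\xi-Aw'\tau)\,dz.
$$
By the Mecke formula, $\mathbb E\mathbb M(\tau)$ is the same double integral with three changes. The weight $\omega p$ is evaluated at $x=z\oplus\sigma u$. The first argument of $\rho$ is the left side of (14). The second is $w'\theta(\tau)/\sigma$, which agrees with $u+w'\tau$ up to $\tilde O(\sigma^2)$ in both value and derivative.

On the $\epsilon$-ball about a point $y_0$, the function $\rho(h,v)-\psi(y_0)'v$ is Lipschitz in $v$ with constant $\operatorname{osc}_\epsilon\psi(y_0)$. Apply this along a segment in $\tau$, with $y_0=(Au+\xi,u+w'\tau)$ and $\epsilon=\kappa\ell^C$. Outside a negligible event, the derivatives of the two integrands differ almost everywhere on the segment by at most $C\operatorname{osc}_\epsilon\psi(y_0)+\tilde O(\sigma)$. Then (15) gives
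$$
\mathbb E\{\mathbb M(\tau)-\mathbb M(0)\}=\Psi_n(\tau)-\Psi_n(0)+\tilde O(\kappa|\tau|).\tag{16}
$$

The function $\Psi_n$ is even and convex. Gaussian smoothing bounds its third derivatives on compact sets, uniformly in $n$, and its Hessian at zero tends to $V$. Hence
$$
\Psi_n(\tau)-\Psi_n(0)\ge c\min\{|\tau|^2,|\tau|\}.\tag{17}
$$
The left side equals $\tau'V\tau/2+o(|\tau|^2)$ as $n\to\infty$ and $\tau\to0$.

**Step 5: The remainder.** Define
$$
\varphi(x,e):=\omega(x)\Pi w\,\psi\Big(\frac{h_0(x)}\sigma+e,\frac{w'\theta_0}\sigma\Big),\qquad \mathbb Z:=\frac1N\sum_i\varphi(X_i,e(X_i)),
$$
and put $\mathbb D(\tau):=\mathbb M(\tau)-\mathbb M(0)-\tau'\mathbb Z$.

Let $r\le2\ell^2$. On $|\tau|\le\min\{r,\ell^2\}$, the contribution of a tube observation to $N\mathbb D$ has Lipschitz constant
$$
l_i\le C\operatorname{osc}_{Cr}\psi+\tilde O(\sigma^2)=\tilde O(1),
$$
where the oscillation is taken at that observation's argument of $\psi$. The Mecke formula, (14) and (15) give $\mathbb E\sum_il_i=\tilde O(N(r+\kappa))$.

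Partition space into cubes whose side is the diameter of the kernel window. There are $O(B)$ cubes meeting the tube. Split them into $2^D$ classes by the parity of their coordinates. Within a class, their contributions depend on disjoint regions and are independent.

The number of tube observations in a cube is Poisson. Outside a negligible event it is $\tilde O(1+N/B)=\tilde O(N\gamma^2)$. The expected sum of the cubes' squared Lipschitz constants is therefore $\tilde O(N^2\gamma^2(r+\kappa))$. By (9),
$$
\mathbb E\sup_{|\tau|\le\min\{r,\ell^2\}}|\mathbb D(\tau)-\mathbb E\mathbb D(\tau)|=\tilde O\big(\gamma r(r+\kappa)^{1/2}\big).\tag{18}
$$

**Step 6: The linear term.** Let $e^+$ be the error after adding an observation at the evaluation point. Let $e^{++}$ be the error after adding observations at both $x$ and $y$. Added outcomes are drawn from their conditional laws. The Mecke formula gives
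$$
\operatorname{Var}(N\mathbb Z)=n\int\mathbb E[(\varphi\varphi')(x,e^+(x))]\,p(x)\,dx+n^2\iint C_n(x,y)\,p(x)p(y)\,dx\,dy,
$$
where
$$
C_n(x,y):=\mathbb E[\varphi(x,e^{++}(x))\varphi(y,e^{++}(y))']-\mathbb E\varphi(x,e^+(x))\,\mathbb E\varphi(y,e^+(y))'.
$$
By independence, $C_n(x,y)=0$ when $|x-y|>Cb$.

Substitute $x=z\oplus\sigma u$ and $y=(z+bt)\oplus\sigma\tilde u$, with $t\in\mathcal M$. The factors in front of the two integrals become $N$ and $N^2/B$. Since $R$ is Lipschitz and $\sigma/b=O(n^{-c})$, (13) shows that the covariance of the pair in (12) is within $O(n^{-c})$ of that of $(\xi_z(0),\xi_z(t))$. Matrix square roots are $1/2$-Hölder, so these Gaussian pairs can also be coupled within $O(n^{-c})$, outside a negligible event.

Using (15) and the bound $\varphi=\tilde O(1)$, replace the errors by this limiting pair and freeze the coefficients at $z$. Each rescaled integral changes by $O(n^{-c})$. Integrate over $u$ and $\tilde u$, and note that $g_z$ is odd. This gives
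$$
\operatorname{Var}(\mathbb Z)=\Omega_1/B+\Omega_2/N+o(\gamma^2).
$$

Janson (1988, Theorem 2) gives asymptotic normality of a standardized sum of $M$ variables under two conditions. Their dependency graph has bounded degree, and, for some integer $m$, their uniform bound times $M^{1/m}$ is of smaller order than the standard deviation of the sum.

Apply this to any nonzero linear combination, in $\theta_0^\perp$, of the cube contributions to $\mathbb Z$. After truncation on a negligible event, these are bounded by $\tilde O(\gamma^2)$. There are $O(B)$ of them, and the standard deviation is of order $\gamma$ by Step 1. The condition holds for $m$ large. Thus $\mathbb Z-\mathbb E\mathbb Z$ is asymptotically normal with the stated variance.

**Step 7: The minimizer.** Apply (18) to the $O(\ell)$ dyadic radii between $\gamma$ and $2\ell^2$, and add (16). Uniformly in $\tau$, with $r:=\max\{|\tau|,\gamma\}$,
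$$
\mathbb M(\tau)-\mathbb M(0)=\Psi_n(\tau)-\Psi_n(0)+\tau'(\mathbb Z-\mathbb E\mathbb Z)+O_p(\ell^C)\,r\big\{\kappa+\gamma(r+\kappa)^{1/2}\big\}.
$$
By (17), $\hat\tau=O_p(\ell^C(\gamma+\kappa))$, which is polynomially small. Substituting this bound into the remainder improves it to $\hat\tau=O_p(\gamma+\kappa\ell^C)$. This proves part (a).

In part (b), $\kappa\ell^C=o(\gamma)$. On $|\tau|=O(\gamma)$, the expansion becomes
$$
\tau'V\tau/2+\tau'(\mathbb Z-\mathbb E\mathbb Z)+o_p(\gamma^2).
$$
Hence $\hat\tau=-V^-(\mathbb Z-\mathbb E\mathbb Z)+o_p(\gamma)$, and multiplication by $\sigma$ proves (b).

A positive Lipschitz factor in the criterion changes only constants in Lemma 2. After normalizing it to one at $\theta_0$, it adds $O_p(\ell^C)\sigma|\tau|$ to the expansion, which the remainder already allows. This proves Theorem 2.

For RMS, $\Lambda_z'(v)=\lambda v^{\langle J\rangle}$. The vector $\psi(a'u+v,u)$ has at most one nonzero entry, equal to $-\operatorname{sgn}(v)$. Thus (10) gives $\int\psi\psi'\,du=\lambda|v|^J\operatorname{diag}(a)$. The matrices (7) reduce to (4), which proves Theorem 1. ∎

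### A.4 Proof of Corollary 1

Bernstein's inequality on a fine grid gives $\sup_{\mathcal X^+}|\hat h-h_0|=O_p(\sigma\ell)=o_p(b)$. The difference quotients are therefore uniformly consistent, after identifying the estimated subspace with $\mathcal M$ by a rotation that tends to the identity.

For matrices near $A(z)$, the $u$-integrands defining (7) remain supported on $|u|\le C|v|$ and grow polynomially in $v$. Since $\psi$ is continuous almost everywhere, dominated convergence shows that the integrands in (7) are continuous in $(A,p,\Sigma)$. The three matrices are thus consistently estimated. The estimate of $V$ annihilates $\hat\theta$, so its generalized inverse is also consistent. Finally, $\theta_0'(\hat\theta-\theta_0)=O_p(\delta^2)$, and Slutsky's theorem applies. ∎

### A.5 Proof of Theorem 3

Let $I(f,u):=1\{0<f<\min_j(-u_j)\}+1\{0<-f<\min_ju_j\}$. This is $\partial_fS$ away from its kinks. By (11), with $S$ and $I$ evaluated at $(a'u+v,u)$,
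$$
\int S\,du=\frac{\lambda v^{\langle J+1\rangle}}{J+1},\qquad \int I\,du=\lambda|v|^J,\qquad \int S^2du=\frac{2\lambda|v|^{J+2}}{\alpha(J+1)(J+2)}.\tag{19}
$$

In this proof, $N:=nr^J$, and $\theta(\tau)$ is defined with $r=r_n$ in place of $\sigma$. We take $|\tau|\le1$ until Step 7. Let $\varepsilon_i:=Y_i-h_0(X_i)$ and
$$
\mathcal T:=\{i:X_i\in\mathcal X,\ |W_i'\theta_0|\le r\ell^3\}.
$$
For a cell $m$, let $n_m$ count its observations in $\mathcal T$, and put $\|g\|_m^2:=\sum_{X_i\in m}g(X_i)^2$. The bounds below hold with probability tending to one, simultaneously over cells and $\tau$.

**Step 1: Design and noise.** Put $\eta^2:=\sigma^2+(r/b)^J=O(n^{-c})$. By Bernstein's inequality, $|\mathcal T|=\tilde O(N)$ and $\sigma^2n_m=\tilde O(\eta^2)$. Each cell has $O(\sigma^{-2})$ observations.

Use a polynomial basis that is orthonormal on the unit cube, rescaled to each cell. The Gram matrix, multiplied by $\sigma^2$, is within $O(b+\sigma\ell)$ of the identity times the value of $p$ at the center of the cell. Therefore $\sup_m|g|\le C\sigma\|g\|_m$ for every $g\in\mathcal F_n$. The least-squares projection matrix $(\pi_{ik})$ is block diagonal and satisfies
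$$
|\pi_{ik}|\le C\sigma^2,\qquad \pi_{ii}\Sigma(X_i)=\sigma^2\{\varsigma_n^2(X_i)+O(n^{-c})\}.
$$
Here $\varsigma_n^2$ is $\Sigma/p$ times the sum of the squared basis functions. It is bounded above and away from zero. By reflection symmetry it is continuous across cells, so it has Lipschitz constant $O(1/b)$.

Let $\mathcal V$ be a union of $n^C$ subspaces of bounded dimension. Hoeffding's inequality, applied to an orthonormal basis of each subspace, gives
$$
\Big|\sum_i\varepsilon_iv_i\Big|\le C\sqrt\ell\,|v|\qquad\text{for all }v\in\mathcal V,\tag{20}
$$
with conditional probability at least $1-n^{-3}$. The set $\mathcal V$ may depend on the design and on errors that do not occur in the sum. Each vector to which we apply (20) is a piecewise affine function of $\theta$ and at most one cell's coefficients. Its pieces are cut out by $O(n)$ hyperplanes in a fixed dimension, so it lies in such a union.

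**Step 2: Localizing the base function.** Suppose that $S(f,w'\theta(\tau))\ne0$. Then $(h,w'\theta(\tau))$ lies in the closure of $\{\rho_R>0\}$ both for $h=f$ and for $h=\mathcal R(f,w'\theta(\tau))$. By (6) and $|S(f,u)|\le|u|$, for either choice,
$$
|w'\theta_0|+|S|\le C\{|h-h_0(x)|+r\}.\tag{21}
$$

Let $f^*$ be the Taylor polynomial of $h_0$ in a cell, and let $f$ fit at least as well as $f^*$ after the layer. By (20),
$$
\|\mathcal Rf-h_0\|_m^2\le\|\mathcal Rf^*-h_0\|_m^2+C\sqrt\ell\,\|\mathcal Rf-\mathcal Rf^*\|_m.
$$
Since $|f^*-h_0|\le Cb^s$, (21) gives $|\mathcal Rf^*-h_0|\le Cr$. Hence $\|\mathcal Rf-h_0\|_m\le C(r/\sigma+\sqrt\ell)$. A second use of (21) gives the same bound for $\|f-f^*\|_m$, and so $\sup_m|f-h_0|\le Cr\sqrt\ell$.

We may thus minimize over $\{f:\sup|f-h_0|\le r\ell\}$. On this set, $S$ vanishes at every observation outside $\mathcal T$.

**Step 3: Profiling.** Let $f^\circ$ be the least-squares fit after setting $\varepsilon_i=0$ for $i\in\mathcal T$. Then $\sup|f^\circ-h_0|\le C\sigma\sqrt\ell$. Given the design, $f^\circ$ is independent of the errors in $\mathcal T$.

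For $f=f^\circ+g$, write
$$
e_i:=(f^\circ-h_0)(X_i),\qquad g_i:=g(X_i),\qquad S_i(g):=S(f(X_i),W_i'\theta(\tau)),\qquad S_i:=S_i(0).
$$
Expand the squares and use the normal equations for $f^\circ$. Up to a term free of $\tau$,
$$
L_n(\theta(\tau))=\sum_{i\in\mathcal T}(2\varepsilon_iS_i+S_i^2-2e_iS_i)+\sum_m\min_gG_m(g),\tag{22}
$$
where
$$
G_m(g)=\|g\|_m^2-2\sum_{i\in\mathcal T,\,X_i\in m}\varepsilon_i\{g_i-S_i(g)+S_i\}+\tilde O(n_mr\sigma\|g\|_m).
$$
By (20), the middle term is $\tilde O(\sigma\sqrt{n_m}\,\|g\|_m)$. Since $G_m(0)=0$, the minimizers satisfy
$$
\|g\|_m=\tilde O(\sigma\sqrt{n_m}+n_mr\sigma),\qquad \sum_m\min G_m=\tilde O(N\sigma^2+Nr^2\eta^2).\tag{23}
$$

**Step 4: Part (a).** Here $Nr^2=1$ and $\sigma/r=O(n^{-c})$. Put $S_i^0:=S(h_0(X_i),W_i'\theta(\tau))$, so that $|S_i-S_i^0|\le|e_i|$. By (20) and (23), the right side of (22) is uniformly $Z_n(\tau)+o_p(1)$, where
$$
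Z_n(\tau):=\sum_{i\in\mathcal T}\{2\varepsilon_iS_i^0+(S_i^0)^2\}.
$$
The function $S_i^0$ vanishes at $\tau=0$ and has Lipschitz constant at most $Cr1\{|W_i'\theta_0|\le Cr\}$. By (9), $\mathbb E\sup_{|\tau|\le t}|Z_n(\tau)|\le Ct$.

Let $s_\tau(z,u):=S(a'u,u+w'\tau)$ on $(\mathcal M\cap\mathcal X)\times\mathbb R^J$. By Lindeberg's theorem, the finite-dimensional laws of $Z_n$ converge to those of a Gaussian process $Z$ with mean $\int ps_\tau^2$ and covariance $4\int p\Sigma s_\tau s_{\tilde\tau}$. By (19), its mean and variance are both of order $|\tau|^{J+2}$. Also $|s_\tau|\le C|\tau|1\{|u|\le C|\tau|\}$, so the correlation between $Z(\tau)$ and $Z(t\tau)$ is $O(t^{J/2})$.

Fix $M$. Along sufficiently rapidly shrinking points $\tau_1,\dots,\tau_M$ on a ray, the variables $Z(\tau_j)$, divided by their standard deviations, are arbitrarily close in law to independent standard normals. We can therefore choose these points and $y>0$ so that $\mathbb P(\min_jZ(\tau_j)<-y)\ge1-2^{1-M}$. It follows that
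$$
\limsup_n\mathbb P(|\tilde\theta-\theta_0|\le tr)\le2^{1-M}+Ct/y.
$$
Let $t\downarrow0$ and then $M\to\infty$.

**Step 5: A law of large numbers.** In case (b), $r=\sigma$ and $(N\sigma^2)^{-1}=O(n^{-c})$. Let $\phi_n(x,y)$ be deterministic and zero for $|y|>\ell$, with supremum and total variation in $y$ both $\tilde O(1)$. Let $\zeta$ be standard normal. We claim that, with probability $1-O(n^{-c})$,
$$
\frac1N\sum_{i\in\mathcal T}\phi_n(X_i,e_i/\sigma)=\sigma^{-J}\int_{x\in\mathcal X,\ |w'\theta_0|\le\sigma\ell^3}\mathbb E\phi_n(x,\varsigma_n(x)\zeta)\,p(x)\,dx+O(n^{-c}).\tag{24}
$$

Given the design, the cells are independent. The conditional variance of the left side is $\tilde O(\sum_mn_m^2/N^2)=O(n^{-c})$. Next,
$$
e_i=\sum_{k\notin\mathcal T}\pi_{ik}\varepsilon_k+O(b^s).
$$
Since $\sum_k\pi_{ik}^2=\pi_{ii}$ and $\sum_{k\in\mathcal T}\pi_{ik}^2=\tilde O(\sigma^2\eta^2)$, the conditional variance of $e_i/\sigma$ is $\varsigma_n^2(X_i)+O(n^{-c})$. The Berry–Esseen theorem replaces each conditional mean by its Gaussian counterpart, with error $O(n^{-c})$. What remains is a sum of i.i.d. functions of the $X_i$, with variance $\tilde O(1/N)$. Chebyshev's inequality proves (24).

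**Step 6: Part (b).** Take a grid in the unit ball with mesh $\Delta:=\ell^{-C_1}$, and let $\bar\tau$ be a grid point nearest to $\tau$. The powers of $\ell$ hidden in $\tilde O$ below do not depend on $C_1$.

Call $i\in\mathcal T$ *critical* if $f^\circ(X_i)$ lies within $C\sigma\Delta$ of zero or of some $-W_{ij}'\theta(\bar\tau)$. Let $N'$ count the critical observations, and put $I_i:=I(f^\circ(X_i),W_i'\theta(\bar\tau))$. By (24), $N'=\tilde O(N\Delta)$ at all grid points.

By (23), we need only consider $\|g\|_m=\tilde O(\sigma\sqrt{n_m})$, for which $|g_i|=o(\sigma\Delta)$. For noncritical observations, $S_i(g)-S_i=I_ig_i$ exactly. We may therefore compare $G_m$ with
$$
\|g\|_m^2-2\sum_{i\in\mathcal T,\,X_i\in m}\varepsilon_i(1-I_i)g_i,
$$
whose minimizer lies in the same range by (20). Apply (20) to the critical observations, and then the Cauchy–Schwarz inequality over cells. This gives
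$$
\sum_m\min G_m=-\sum_{i,k\in\mathcal T}\pi_{ik}\varepsilon_i\varepsilon_k(1-I_i)(1-I_k)+\tilde O\big(\sigma^2\sqrt{NN'}+N\sigma^2\eta\big).
$$

Condition on the design and on the errors outside $\mathcal T$. The double sum has mean $\sum_{i\in\mathcal T}\pi_{ii}\Sigma(X_i)(1-I_i)$. Its variance is at most $C\sigma^4\sum_mn_m^2=\tilde O(N\sigma^2\eta^2)$. It can thus be replaced by its mean at all grid points, with error $o_p(N\sigma^2)$. Also, (20) gives $\sum_{i\in\mathcal T}\varepsilon_iS_i=\tilde O(\sqrt N\sigma)$ uniformly in $\tau$.

Choose $C_1$ large. Up to a term free of $\tau$, (22) becomes
$$
\frac{L_n(\theta(\tau))}{N\sigma^2}=\frac1N\sum_{i\in\mathcal T}\Big\{\frac{S_i^2-2e_iS_i}{\sigma^2}+\varsigma_n^2(X_i)I_i\Big\}\Big|_{\bar\tau}+o_p(1),
$$
uniformly in $\tau$.

Apply (24), substitute $x=z\oplus\sigma u$, and freeze the coefficients at $z$. The Gaussian expectation is Lipschitz in these coefficients with constant $\tilde O(1)$, so the error is $\tilde O(\sigma/b)$. The boundary of $\mathcal X$ affects a set of $z$ of measure $\tilde O(\sigma)$, because $\mathcal X$ is convex and $x^*$ is interior.

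Gaussian integration by parts gives $\mathbb E[\varsigma_n\zeta S]=\varsigma_n^2\mathbb EI$. The integrand thus becomes $\mathbb E[S^2-\varsigma_n^2I]$. By (19), the normalized criterion is uniformly $\Phi_n(\tau)+o_p(1)$, where
$$
\Phi_n(\tau):=\int_{\mathcal M\cap\mathcal X}p\lambda\,\mathbb E\Big[\frac{2|v|^{J+2}}{\alpha(J+1)(J+2)}-\varsigma_n^2|v|^J\Big]dz,\qquad v:=\varsigma_n\zeta-a'w'\tau.
$$

This function is even and has uniformly bounded third derivatives. The second derivative of $t\mapsto\mathbb E|\zeta-t|^j$ at zero is $j\mu_j$, and $\mu_{J+2}=(J+1)\mu_J$. Hence
$$
\nabla^2\Phi_n(0)=\mu_J\int_{\mathcal M\cap\mathcal X}p\lambda\varsigma_n^J\Big(\frac2\alpha-J\Big)waa'w'\,dz\preceq-c\Pi.
$$
At a small fixed $\tau_1\ne0$, therefore, $\Phi_n(\tau_1)$ lies a fixed amount below the infimum of $\Phi_n$ on a sufficiently small fixed ball about zero. This proves (b).

**Step 7: Part (c).** The least-squares fit $\hat f$ has uniform error at most $\sigma\ell$. In case (a), apply Lemma 2 with $\bar e=r/\ell$.

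In case (b), Lemma 2 restricts the two-step estimator to $|\tau|\le\ell^2$. By (20), $\sup|\hat f-f^\circ|=\tilde O(\sigma\eta)$. Apply (24) to $\omega(X_i)|S_i|/\sigma$ on a grid of mesh $\ell^{-C_1}$ in this ball, and use Lipschitz continuity between grid points. Uniformly in $\tau$,
$$
\sigma^{-(J+1)}\hat Q(\theta(\tau))=\int_{\mathcal M}\omega p\,\mathbb E\Lambda_z(\varsigma_n\zeta-a'w'\tau)\,dz+o_p(1).
$$
The integral satisfies (17), by the same argument as for $\Psi_n$. Thus the minimizer has $\tau=o_p(1)$. ∎

### A.6 Proof of Theorem 4

Define $\theta(\tau)$ with $\varrho$ in place of $\sigma$, and take $|\tau|\le1$. Up to a term free of $\tau$, the criterion is
$$
\sum_i\omega(X_i)\{2\varepsilon_iS_i+S_i^2-2e_n(X_i)S_i\},\qquad S_i:=S(f_n(X_i),W_i'\theta(\tau)).
$$
By (6), $S$ vanishes outside a shrinking neighborhood of $\mathcal M$. In that neighborhood write $x=z\oplus\varrho u$ and $y(z):=e_n(z)/\varrho$. The Lipschitz condition gives $e_n(x)/\varrho=y+o(1)|u|$. A second use of (6) confines the support to $|u|\le C(1+|y|)$, where
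$$
\varrho^{-1}\big(f_n(x),w'\theta(\tau)\big)=(a'u+y,\,u+w'\tau)+o(1)(1+|y|)
$$
uniformly.

By definition of $\varrho$, $\int(1+|y|)^{J+2}dz\le C$. By (19), the mean criterion divided by $n\varrho^{J+2}$ is therefore uniformly $\Upsilon_n(\tau)+o(1)$, where
$$
\Upsilon_n(\tau):=\int_{\mathcal M}\frac{2\omega p\lambda}{J+1}\Big\{\frac{|v|^{J+2}}{\alpha(J+2)}-y\,v^{\langle J+1\rangle}\Big\}dz,\qquad v:=y-a'w'\tau.
$$
The Lipschitz constant in $\tau$ of each summand has second moment $O(\varrho^{J+2})$. By (9), the centered increments are uniformly $O_p((n\varrho^{J+2})^{1/2})=o_p(n\varrho^{J+2})$.

The expression in braces has a locally Lipschitz derivative in $v$. Its second derivative is, almost everywhere,
$$
(J+1)\big\{|v|^J/\alpha-Jy\operatorname{sgn}(v)|v|^{J-1}\big\}.
$$
Since $J-1/\alpha\ge c$, this is at most $-c|y|^J$ when $|v-y|$ is below a small fixed multiple of $|y|$. Otherwise, both its absolute value and $|y|^J$ are at most $C|v-y|^J$. In all cases it is at most $-c|y|^J+C|v-y|^J$.

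By (8), the Laplacian of $\Upsilon_n$ on $\theta_0^\perp$ is then at most $-c+C|\tau|^J$. It is thus at most $-c/2$ on some fixed ball $|\tau|\le2t$. For every $|\tau|\le t$, the average of $\Upsilon_n$ over the sphere of radius $t$ about $\tau$ is at most
$$
\Upsilon_n(\tau)-\frac{ct^2}{4(d-1)}.
$$
With probability tending to one, no point with $|\tau|\le t$ minimizes the sample criterion. ∎
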